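# Gauss-Seidel algorithms for generalized potential games can converge more slowly than any computable rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the convergence theorems of Facchinei, Piccialli and Sciandrone for Gauss-Seidel best-response algorithms cannot be supplemented by a computable rate. We construct games with rational data and a polytope as feasible set in which, from an open set of starting points, the exact cyclic iteration converges to an equilibrium more slowly than every computable rate. In the same games no algorithm can approximate the limit to within 1/10 for every rational starting point. For regularization parameters below any prescribed bound, this occurs with linear objectives and either two players or one variable per player. For any fixed rational parameter, it occurs in a network flow control game with a strongly convex quadratic potential. When each player maximizes his own scalar variable, three variables per constraint suffice for these phenomena and two do not.

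**Keywords** Generalized potential game · Gauss-Seidel method · Rate of convergence · Computability · Flow control

## 1 Introduction

We consider generalized Nash equilibrium problems with shared constraints. A polytope $X$ is given, and the vector $x=(x^1,\dots,x^N)$ is divided among $N$ players. Given the variables $x^{-\nu}$ of his rivals, player $\nu$ solves
$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad (x^\nu,x^{-\nu})\in X .$$
We write $E$ for the set of equilibria, that is, the points of $X$ at which every player solves his problem. Our games have convex objectives and an exact potential, so they are generalized potential games in the sense of Facchinei, Piccialli and Sciandrone [6]. Those authors study the following method.

**Algorithm 1** (Gauss-Seidel best response with parameters $\tau_k\ge0$)

(S.0) Take $x_0\in X$ and put $k=0$.

(S.1) For $\nu=1,\dots,N$, let $x^\nu_{k+1}$ minimize
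$$\theta_\nu(x^1_{k+1},\dots,x^{\nu-1}_{k+1},x^\nu,x^{\nu+1}_k,\dots,x^N_k)+\tau_k\|x^\nu-x^\nu_k\|^2$$
over those $x^\nu$ for which the argument of $\theta_\nu$ lies in $X$.

(S.2) Increase $k$ by one and return to (S.1).

We call one execution of (S.1) a *sweep*. For games such as ours, all cluster points are equilibria when $\tau_k$ is a positive constant [6, Theorem 4.3], and also when $N=2$ and $\tau_k=0$ [6, Theorem 6.1]. Equivalently, $\operatorname{dist}(x_k,E)\to0$.

These theorems give no rate, and they do not say which equilibrium is approached. The second point matters because $E$ is often a continuum and because [6] regards the algorithm as a model of how the players behave. Experience with Cartesian feasible sets suggests that both gaps could be filled for well-behaved data. Coordinate descent converges linearly for a strongly convex quadratic on a box [8]. Bounded runs of two-block proximal alternating minimization converge at least at a polynomial rate when the data are semialgebraic and the coupling is smooth [2].

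We prove that linear shared constraints already rule out such results. We construct games in which convergence is slower than every computable rate, the limit from a rational starting point can be noncomputable, and predicting the limit to a fixed accuracy is undecidable. Yet one equilibrium of each game can be found by solving a linear or convex quadratic program.

The closest earlier result is due to Boche, Pohl and Poor [4]. They construct a computable continuous function on a rectangle, convex in each variable, whose Gauss-Seidel iterates tend to noncomputable minimizers. Neumann [10] determines the degree of noncomputability of rates for iterations of nonexpansive maps. In these settings the datum is an arbitrary computable function, in which a slowly convergent sequence of Specker type [14] can be stored. Our data are finitely many rational coefficients, so the iteration itself has to generate the slow sequence. Andrade, Frongillo and Piliouras [1] prove that continuous-time replicator dynamics in matrix games can simulate Turing machines, without requiring a potential or convergence. The examples of Nie, Tang and Xu [11] concern failure of convergence, whereas ours concern runs that converge to equilibria.

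We use several known ideas. Simulation of machines by piecewise linear maps is developed in [3, 7, 13], and simulation by timed continuous Petri nets in [12]. Representing a signed quantity by two nonnegative stocks that cancel is a standard device for reaction networks [5]. The additional difficulty here is that every move lowers a bounded potential. We therefore carry out the computation in the *increments* of the iterates, and let the simulated machine control their size so that they are summable.

Section 2 defines the property to be proved, and Sect. 3 reduces it to the reproduction of one piecewise linear recursion. Section 4 treats linear games with one variable per player and shows in which respects the result is sharp. Sections 5 and 6 treat two-player games and the flow control model of [6, Sect. 3.3]. All statements refer to exact arithmetic and to a fixed order of play, which is part of the construction.

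## 2 Universal games

A *computable rate* is a computable, nonincreasing sequence of positive rationals $\varepsilon_k\to0$. A real number is *left-computable* if it is the limit of a computable nondecreasing sequence of rationals. It is *computable* if some algorithm approximates it to any requested accuracy.

**Definition 2.1** Let $0<\delta<1$. A game with rational data and a full-dimensional feasible polytope $X$ is *$\delta$-universal* for the parameters $\{\tau_k\}$ if the following hold for some coordinate $\xi(x)$ of $x$. In each item the run of Algorithm 1 is required to converge to an equilibrium $\bar x$.

(a) There is an open set $V\subset X$ with $\operatorname{vol}V\ge(1-\delta)\operatorname{vol}X$ such that, for every $x_0\in V$ and every computable rate,
$$\lim_{k\to\infty}\frac{\|x_k-\bar x\|}{\varepsilon_k}=\infty,\qquad \limsup_{k\to\infty}\frac{\operatorname{dist}(x_k,E)}{\varepsilon_k}=\infty. \tag{1}$$
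If $x_0\in V$ is rational, then $\bar x$ is not computable.

(b) Every left-computable number in $(0,1]$ equals $\xi(\bar x)$ for some rational $x_0\in X$.

(c) From a Turing machine one can compute a rational $x_0\in X$ such that $\xi(\bar x)\ge1/2$ if the machine halts, and $\xi(\bar x)=1/4$ otherwise.

(d) For some rational $x_0\in X$ and some $c>0$, we have $\operatorname{dist}(x_k,E)\ge c/(k\log^2k)$ for all $k\ge2$.

In (a), the game and the starting point are fixed before the rate is chosen. Thus (a) also excludes estimates with unknown constants that depend on the run. By (c), no computable stopping test can always terminate and guarantee $\|x_k-\bar x\|\le1/10$. Item (d) bounds from below the error of the best iterate found so far.

We will use the following observation twice. Suppose that the subproblems are convex with unique solutions, and that every sweep is given by the same $L$-Lipschitz map $T:X\to X$. The regularization term has zero gradient at the current point, so the fixed points of $T$ are exactly the equilibria. Hence every convergent run has its limit in $E$, and
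$$\|T(x)-x\|\le(1+L)\operatorname{dist}(x,E)\qquad(x\in X). \tag{2}$$

## 3 Machines and piecewise linear recursions

### 3.1 A machine with summable weights

A *counter machine* has finitely many states and counters $\kappa_0,\dots,\kappa_m\in\mathbb N=\{0,1,\dots\}$. The *pattern* of a configuration is $\pi=(q,Z)$, where $q$ is the state and $Z=\{i:\kappa_i=0\}$. For each pattern the program prescribes a next state $q(\pi)$ and increments $\Delta_i(\pi)\in\{-1,0,1,2\}$, with $\Delta_i(\pi)\ge0$ for $i\in Z$. Such machines compute all partial computable functions [9].

The input $p$ is placed in $\kappa_1$, and the other counters start at zero. We call $\kappa_0$ the *level*, and $\sigma_t=2^{-\kappa_0(t)}$ the *weight* at time $t$.

To each input $p\ne1$ we attach a possibly partial sequence $n_0,n_1,\dots$ in $\mathbb N$. For $p\ge2$ it is the function computed by Turing machine number $p-2$. For $p=0$, fix a computable bijection $(i,n,t,l)\mapsto j$ from $\mathbb N^4$ onto $\mathbb N$ with $j\ge l$, and put
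$$n_j=\begin{cases} i+n+3&\text{if Turing machine } i \text{ on input } n \text{ halts after exactly } t \text{ steps with output } l,\\ j+2&\text{otherwise.}\end{cases} \tag{3}$$
An input $p$ is *admissible* if $p=1$, or if its sequence is total and $\sum_j2^{-n_j}\le1$. The input $0$ is admissible: each pair $(i,n)$ occurs at most once in the first case of (3), so each case contributes at most $1/2$.

**Lemma 3.1** There are a counter machine with a distinguished output state and constants $\Sigma,c>0$ with the following properties.

(i) On every admissible input, $\sum_t\sigma_t\le\Sigma$.

(ii) On every admissible input $p\ne1$, the output state is visited at infinitely many times $t_0<t_1<\cdots$, and $\sigma_{t_j}=2^{-n_j}$.

(iii) On input $1$, $\sigma_t\ge c/((t+2)\log^2(t+2))$ for all $t$.

*Proof* The machine first tests whether $p=1$, using a bounded number of steps at level $0$.

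Suppose $p\ne1$. We use three special counters $f,b,b'$. Phase $j=0,1,\dots$ starts with $f=\kappa_0$ and $b=b'=0$, and proceeds as follows.

1. Compute $n_j$ and store it in $b$ and $b'$, by a subroutine that does not read $\kappa_0$ or $f$. At each step of the subroutine, including its bookkeeping, add $1$ to both $\kappa_0$ and $f$.
2. While $b>0$, subtract $1$ from $b$ and add $1$ to $\kappa_0$. Afterwards $\kappa_0=f+n_j$.
3. While $f>0$, subtract $1$ from both $f$ and $\kappa_0$. Afterwards $\kappa_0=n_j$.
4. Spend one step in the output state.
5. While $b'>0$, subtract $1$ from $b'$, add $1$ to $\kappa_0$ and add $2$ to $f$. Afterwards $f=\kappa_0$.

Each loop is a single state, and leaving it takes one step that changes no counter. This gives (ii).

Between consecutive outputs the level first rises and then falls by unit steps, apart from four steps at which it is constant. Summing two geometric series and the four repeated terms gives
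$$\sum_{t=t_{j-1}}^{t_j}\sigma_t\le6\,(2^{-n_{j-1}}+2^{-n_j}).$$
The stretch from the initial test to $t_0$ is bounded in the same way by $6(1+2^{-n_0})$. This proves (i) for $p\ne1$.

On input $1$ the machine passes through the levels $n=0,1,\dots$, keeping a working copy of $n$. At level $n$ it computes $m_n=\max\{0,n-2\lceil\log_2(n+1)\rceil\}$ in a number of steps polynomial in $n$. It then produces $2^{m_n}$ by repeated doubling and erases it, in $\Theta(2^{m_n})$ steps, and raises the level.

The time spent at level $n$ is therefore $\Theta(2^n/(n+1)^2)$, so the weights are summable. If the level at time $t$ is $n\ge1$, then level $n-1$ has been completed, and $2^n/n^2=O(t)$. Hence $n=O(\log(t+2))$ and $2^n=O(t\log^2(t+2))$, which gives (iii). ∎

### 3.2 A homogeneous recursion

We next simulate this machine by a recursion
$$z_{k+1}=(Wz_k)_+,\qquad z_k\in\mathbb R^d_+, \tag{4}$$
where the positive part is taken componentwise. We write $e_i$ for the unit vectors and $\mathbf 1$ for the vector of ones.

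**Lemma 3.2** There are a matrix $W$ with dyadic rational entries, distinct indices $g,h,o$, and a neighborhood $\mathcal Z$ of $e_g$ in $\mathbb R^d_+$ with the following property. Suppose that either

- $z_0=z(p):=e_g+(2-2^{-p})e_h$ and $\gamma=1$, or
- $z_0\in\mathcal Z$, $p=0$ and $\gamma=z_0^g$.

Then $1/2\le\gamma\le2$, $\|z_0\|_\infty\le2$, $\|z_1\|_\infty\le2$ and $z_1^o=0$. Moreover, for the run of the machine on input $p$ and all $k\ge0$,
$$\|z_{k+2}\|_\infty=\gamma\sigma_{\lfloor k/4\rfloor},\qquad z^o_{k+2}=\begin{cases}\gamma\sigma_t&\text{if } k=4t \text{ and } t \text{ is an output time},\\0&\text{otherwise.}\end{cases} \tag{5}$$

*Proof* Encode a configuration of weight $\sigma$ by a vector $(\chi,\omega)$. Here $\chi_q=\sigma$ for the current state, $\chi_q=0$ for the other states, and $\omega_i=\sigma2^{-\kappa_i}$. Note that $\sigma=\sum_q\chi_q$ is a linear function of the code. One step of the machine is the composition of four maps
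$$(\chi,\omega)\mapsto(\chi,\omega,\zeta)\mapsto(\varphi,\omega)\mapsto(\varphi,\psi)\mapsto(\chi',\omega'),$$
defined, for $\pi=(q,Z)$, by
$$\zeta_i=(2\omega_i-\sigma)_+,\qquad \varphi_\pi=\Big(\chi_q-\sum_{i\in Z}(\sigma-\zeta_i)-\sum_{i\notin Z}\zeta_i\Big)_+,\qquad \psi_{\pi,i}=\Big(\omega_i-\sum_{\pi'\ne\pi}\varphi_{\pi'}\Big)_+,$$
$$\chi'_{q'}=\sum_{\pi:\,q(\pi)=q'}2^{-\Delta_0(\pi)}\varphi_\pi,\qquad \omega'_i=\sum_\pi2^{-\Delta_0(\pi)-\Delta_i(\pi)}\psi_{\pi,i}.$$
Indeed, $\zeta_i$ equals $\sigma$ if $\kappa_i=0$ and vanishes otherwise. Hence $\varphi_\pi$ equals $\sigma$ for the current pattern and vanishes for the others. Since $\omega_i\le\sigma$, likewise $\psi_{\pi,i}$ equals $\omega_i$ for the current pattern and vanishes for the others. So $(\chi',\omega')$ is the code of the next configuration. Each of the four vectors preceding it has maximum norm $\sigma$.

On nonnegative vectors, each of the four maps is the positive part of a linear map with dyadic coefficients. Stack their domains into a vector $y$ with four blocks, and let $W_0$ be the corresponding block-cyclic matrix. Let $o$ be the index of $\chi_q$ in the first block, for $q$ the output state.

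Let $w$ be the code of the initial configuration on input $0$, placed in the first block, and let $w'$ be the unit vector of $\omega_1$ in that block. Add four coordinates $g,h,g',h'$ and define (4) by
$$y^+=(W_0y-g\mathbf 1+g'w-h'w')_+,\qquad g^+=h^+=0,\qquad (g')^+=g,\qquad (h')^+=(h-g)_+ .$$
From $z(p)$, one step gives $y=0$, $g=h=0$, $g'=1$ and $h'=1-2^{-p}$. The second step gives $y=w-(1-2^{-p})w'$, the initial code on input $p$, and sets the four added coordinates to zero permanently.

From any $z_0\ge0$ sufficiently close to $e_g$, the term $-g\mathbf 1$ erases $y$ in the first step, and $(h-g)_+=0$. The only nonzero coordinate of $z_1$ is then $g'=\gamma$, so the second step gives $y=\gamma w$. In both cases (5) follows from the positive homogeneity of (4). ∎

By Lemmas 3.1 and 3.2,
$$\sum_k\|z_k\|_\infty\le4+8\Sigma\qquad\text{if } z_0\in\mathcal Z, \text{ or if } z_0=z(p) \text{ with } p \text{ admissible}. \tag{6}$$

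### 3.3 A criterion for universality

Consider a game with a distinguished group of variables $u\in\mathbb R^d$. We say that a run *reproduces* an orbit of (4) *with delay* $k_0$ if it converges to an equilibrium and, for some $c>0$,
$$u_{k_0+k+1}-u_{k_0+k}=z_k\quad(k\ge0),\qquad \operatorname{dist}(x_{k_0+k},E)\ge c\|z_k\|_\infty\quad(k\ge1). \tag{7}$$

**Proposition 3.3** Consider a game with rational data and a full-dimensional feasible polytope, in which every run from a rational point is a computable sequence of rational vectors. Assume the following.

(i) From each admissible $p$ one can compute a rational feasible point with $u=0$ whose run reproduces the orbit of $z(p)$ with delay $0$.

(ii) On an open set $V\subset X$ with $\operatorname{vol}V\ge(1-\delta)\operatorname{vol}X$, every run reproduces, with some delay, an orbit starting in $\mathcal Z$.

Then the game is $\delta$-universal, with $\xi=u^o$.

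*Proof* We begin with (a). Let $x_0\in V$ and let $\{\varepsilon_k\}$ be a computable rate. The function $\Phi(n)=\min\{k:\varepsilon_k\le4^{-n}\}$ is computed by some Turing machine $i$. By (3), for each $n$ there is $j\ge\Phi(n)$ with $n_j=i+n+3$. Put $k(n)=k_0+4t_j+2$, so that $k(n)\ge j\ge\Phi(n)$.

By (5) and (7), $\xi(x_k)$ is nondecreasing for $k\ge k_0$, and
$$\xi(x_{k(n)+1})-\xi(x_{k(n)})=\gamma2^{-i-n-3},\qquad \operatorname{dist}(x_{k(n)},E)\ge c\gamma2^{-i-n-3}.$$
Since $\varepsilon_{k(n)}\le4^{-n}$, the second relation in (1) follows. For any large $k$, choose $n$ with $4^{-n}<\varepsilon_k\le4^{-n+1}$. Then $k<\Phi(n)\le k(n)$, so
$$\xi(\bar x)-\xi(x_k)\ge\gamma2^{-i-n-3}\ge\gamma2^{-i-4}\sqrt{\varepsilon_k}.$$
This gives the first relation.

If $x_0$ were rational and $\bar x$ computable, we could compute positive rationals $q_k\to0$ with $q_k\ge\|x_k-\bar x\|$. Their running minimum would be a computable rate that equals $q_k$ infinitely often, contradicting (1).

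For the starting points in (i) with $p\ne1$, relations (5) and (7) give $\xi(\bar x)=\sum_j2^{-n_j}$. A left-computable number in $(0,1]$ is the limit of a computable, strictly increasing sequence of dyadic rationals starting at $0$. Expanding the successive differences in binary represents it as such a sum, which proves (b).

For (c), put $n_j=1$ if the given machine halts at exactly step $j$, and $n_j=j+3$ otherwise. The sum is $1/4$ if the machine does not halt, and lies in $[1/2,3/4]$ if it does. An input $p$ for this sequence can be computed from the machine.

Finally, (d) follows from Lemma 3.1(iii), (5) and (7) with $p=1$. ∎

## 4 The case of one variable per player

We call a game *elementary* if each player controls one variable and
$$\theta_\nu(x)=-Mx^\nu,\qquad X=\{x\in[0,B]^N:Ax\le b\},$$
where $A$ and $b$ have integer entries and $M,B$ are positive integers. The sum of the objectives is a linear potential. If $2\tau_kB\le M$, the regularized objective is strictly decreasing in $x^\nu$ on $[0,B]$. Each player then takes his largest feasible value:
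$$x^\nu\leftarrow\min\Big\{B,\ \min_{\ell:\,A_{\ell\nu}>0}\frac{b_\ell-\sum_{\mu\ne\nu}A_{\ell\mu}x^\mu}{A_{\ell\nu}}\Big\}. \tag{8}$$
The sweep map is thus continuous, piecewise affine and independent of $\tau_k$. Every run is nondecreasing and bounded, so it converges to an equilibrium, and (2) applies.

Write $W=W^+-W^-$, where $W^\pm\ge0$ are the entrywise positive and negative parts. The *basic game* is the elementary game whose players are the components of $a,r,s,u\in\mathbb R^d$, moving in this order, with the constraints
$$a+r\le W^+u+2\cdot\mathbf 1+e_g,\qquad a+s\le W^-u+2\cdot\mathbf 1,\qquad u\le r. \tag{9}$$
The origin is feasible. So is the point $x(p)$ given by $a=r=u=0$ and $s=(2-2^{-p})e_h$.

**Lemma 4.1** For all sufficiently large $B$, the iteration (8) in the basic game has the following properties. For admissible $p$, the run from $x(p)$ reproduces the orbit of $z(p)$. From every feasible point near the origin, the run reproduces an orbit starting in $\mathcal Z$. In both cases the delay is $0$, and the runs have a common bound independent of $B$.

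*Proof* We first ignore the upper bound $B$. Let $\rho,\rho'\ge0$ be the slacks of the first two groups of constraints at $x_k$. During the sweep, $a$ increases by the componentwise minimum of $\rho$ and $\rho'$. Then $r$ increases by $(\rho-\rho')_+$ and $s$ by $(\rho'-\rho)_+$, after which both groups are tight. Finally $u$ is raised to $r$.

Put $z_k=u_{k+1}-u_k\ge0$. At $x_{k+1}$ we have $u=r$, and the two slacks are $W^+z_k$ and $W^-z_k$. Therefore $z_{k+1}=(Wz_k)_+$. The first sweep gives
$$z_0=r_0-u_0+(Wu_0+e_g-r_0+s_0)_+ .$$
This equals $z(p)$ at $x(p)$. It equals $e_g$ at the origin, and by continuity it lies in $\mathcal Z$ nearby.

For $k\ge1$ we have $\|x_{k+1}-x_k\|\le C\|z_{k-1}\|_\infty$, where $C$ depends only on $W$. By (6), the runs under consideration have a common bound, and any larger $B$ leaves them unchanged. The inequality in (7) follows from (2). ∎

**Theorem 4.2** For every $\bar\tau\ge0$ and $\delta\in(0,1)$ there is an elementary game that is $\delta$-universal for all sequences $\{\tau_k\}\subset[0,\bar\tau]$. Its matrix $A$ has entries in $\{-1,0,1,2\}$ and at most three nonzero entries in each row.

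*Proof* We modify the basic game in two steps.

*Three variables per constraint.* Each nonzero component of $W^\pm u$ is a linear form with nonnegative dyadic coefficients. It can be evaluated from $u$ by finitely many operations $y=y'$, $y=y'+y''$ and $y=y'/2$, where $y'$ and $y''$ are distinct variables. For each operation introduce a player $y$ with the corresponding constraint
$$y\le y',\qquad y\le y'+y''\qquad\text{or}\qquad 2y\le y'.$$
In (9), replace each of these linear forms by the variable that evaluates it.

The new players move before $a$, in the order of evaluation. Each has a positive coefficient only in his own constraint, so he moves to the exact result of his operation. The variables $a,r,s,u$ then move as in the basic game. Extend $x(p)$ by zeros, and choose $B$ large enough for the new variables too. Lemma 4.1 remains valid.

The resulting polytope $X_0$ is full-dimensional. To obtain an interior point, take $a=s=u=\epsilon\mathbf 1$ and $r=2\epsilon\mathbf 1$ with $\epsilon>0$ small, and give the new variables, in order, positive values that satisfy their constraints strictly.

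*Volume.* Let $V_0$ be a relatively open neighborhood of the origin in $X_0$ on which Lemma 4.1 applies. For each existing variable $x^\nu$ add $J$ players $y$, each with the constraint $x^\nu\le y$. They move first, go to $B$, and have no further effect. In $x(p)$ they start at $B$.

Under the uniform distribution on the enlarged polytope $X$, the old variables have a density on $X_0$ proportional to
$$\prod_\nu(B-x^\nu)^J .$$
The product $\prod_\nu(B-x^\nu)$ has its unique maximum on $X_0$ at the origin, and every neighborhood of the origin in $X_0$ has positive volume. Hence the probability of $V_0$ tends to $1$ as $J\to\infty$. Fix $J$ so that it exceeds $1-\delta$, and let $V$ be the set of interior points of $X$ that project into $V_0$.

Finally choose $M\ge2\bar\tau B$, so that Algorithm 1 coincides with (8), and apply Proposition 3.3. ∎

The next result shows how little room is left for strengthening Theorem 4.2.

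**Proposition 4.3** Consider the iteration (8) in any elementary game, with limit $\bar x$.

(i) We have $\sum_k\operatorname{dist}(x_k,E)<\infty$, and hence $\min_{j\le k}\operatorname{dist}(x_j,E)=o(1/k)$.

If $x_0$ is rational, the following also hold.

(ii) The coordinates of $\bar x$ are left-computable.

(iii) If the entries of $A$ lie in $\{-1,0,1\}$, then $\bar x$ is reached in finitely many sweeps.

(iv) If each row of $A$ has at most two nonzero entries, then $\bar x$ is rational, so that $\|x_k-\bar x\|_\infty+2^{-k}$ is a computable rate.

*Proof* The function $R(x)=\mathbf 1^T(T(x)-x)$ is nonnegative, continuous and piecewise affine on $X$, and its zero set is $E\neq\emptyset$. Triangulate $X$ so that $R$ is affine on each simplex. For $x$ in a simplex, let $\beta$ be the total barycentric weight of the vertices at which $R>0$. The convex hull of the other vertices lies in $E$, so $\operatorname{dist}(x,E)\le\beta\operatorname{diam}X$. Also $R(x)\ge c\beta$, with $c>0$ independent of $x$. Since $\sum_kR(x_k)\le NB$, the series in (i) converges. The running minimum is nonincreasing and summable, hence $o(1/k)$.

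Item (ii) holds because the iterates are rational, computable and nondecreasing. In case (iii), formula (8) preserves any common denominator of the coordinates of $x_0$. A bounded nondecreasing run is then eventually constant.

For (iv), call a row *blocking* if it has two positive entries. Once a blocking row is tight, neither of its players moves again. Let $I$ be the set of players in blocking rows that are tight at some time, and choose $k_0$ after which these players do not move.

For $\nu\notin I$, a blocking row never attains the minimum in (8), since it would then become tight. Deleting those rows from (8) leaves an update $x^\nu\leftarrow f_\nu(x)$, where $f_\nu$ is nondecreasing, continuous and piecewise affine with rational coefficients. For $\nu\in I$ put $f_\nu\equiv x^\nu_{k_0}$. The set
$$Y=\{y:\ y\ge x_{k_0},\ y=f(y)\}$$
is a finite union of rational polytopes. By continuity it contains $\bar x$. By monotonicity and induction, each of its points dominates every iterate. Thus $\bar x$ is the unique minimizer of $\mathbf 1^Ty$ on one of these polytopes. It is therefore a vertex, and is rational. ∎

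**Remark 4.1** For the iteration (8), item (i) shows that Definition 2.1(d) is optimal up to the factor $\log^2k$, and that the upper limit in (1) cannot be replaced by a limit. Item (ii) shows that Definition 2.1(b) lists all possible limits in $(0,1]$. By (iii) and (iv), neither the coefficient $2$ nor the third variable can be dispensed with.

**Remark 4.2** The adaptive rule in [6, Sect. 5] produces nonincreasing parameters, so Theorem 4.2 covers it with $\bar\tau=\tau_0$. The same section proposes stopping when $\|x_{k+1}-x_k\|$ is small. For the iteration (8), the proof of item (i) shows that this test does certify that $x_k$ is near some equilibrium. It cannot certify that the players will remain near that equilibrium.

## 5 The case of two players

In [6] the two-player case has a stronger convergence theory, since it needs no regularization. It does not have better rates.

**Theorem 5.1** For every $\bar\tau\ge0$ and $\delta\in(0,1)$ there is a two-player game that is $\delta$-universal for all sequences $\{\tau_k\}\subset[0,\bar\tau]$, and in which each objective is a linear function of the player's own variables.

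*Proof* Add to (9) a vector $v$ with the constraint $v\le s$, and keep all variables in $[0,B]$. The feasible polytope is again full-dimensional and contains the origin. Player 1 controls $(a,r,s)$, player 2 controls $(u,v)$, and
$$\theta_1=-M\,\mathbf 1^T(3a+r+s),\qquad\theta_2=-M\,\mathbf 1^T(u+v).$$
We first take $\tau_k=0$ and ignore the upper bound $B$.

Let $D,D'$ be the right-hand sides of the first two groups in (9) at $x_k$. The problem of player 1 separates over the components $i$. In each he maximizes $3a_i+r_i+s_i$ subject to
$$a_i+r_i\le D_i,\qquad a_i+s_i\le D'_i,\qquad r_i\ge u_i,\qquad s_i\ge v_i,\qquad a_i\ge0 .$$
The unique solution is
$$a=\min\{D-u,\ D'-v\},\qquad r=D-a,\qquad s=D'-a. \tag{10}$$
It remains the unique solution for any positive weights such that the weight of $a_i$ exceeds the sum of the other two. Player 2 then chooses $u=r$ and $v=s$. This is feasible because $u$ does not decrease, and it is his unique optimum for any positive weights.

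For $k\ge1$ we have $u_k=r_k$ and $v_k=s_k$, so (10) agrees with the moves in the proof of Lemma 4.1. As there, $z_k=u_{k+1}-u_k$ satisfies (4), now with
$$z_0=(Wu_0+e_g-u_0+v_0)_+ .$$
This lies in $\mathcal Z$ near the origin, and it equals $z(p)$ at $x(p)$ extended by $v=s$. By (6), we can choose $B$ so that it affects none of these runs. They converge, and their limits are equilibria by [6, Theorem 6.1].

To obtain the volume estimate, add variables $y$ as in the proof of Theorem 4.2. Give them to player 1, each with the cost $-My$. He sets them to $B$ at once, and the other moves are unchanged.

Let $G(x)$ be the largest decrease of $\theta_1$ available to player 1 at $x$. The value of a linear program is a continuous piecewise affine function of its right-hand side on its domain, so $G$ is Lipschitz on $X$. It vanishes on $E$. For $k\ge1$ no variable decreases during the sweep, and $r_{k+1}-r_k=z_k$. Hence $G(x_k)\ge M\|z_k\|_\infty$, which gives the inequality in (7).

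Finally let $M\ge8\bar\tau B$. At each move found above, the gradient of the regularization term changes each weight by at most $2\bar\tau B\le M/4$. The weights stay positive, and $3-\tfrac14>2(1+\tfrac14)$. Each move therefore satisfies the first-order optimality condition of the regularized subproblem, and is its unique solution. The runs do not depend on $\{\tau_k\}$, and Proposition 3.3 applies to them. ∎

## 6 The case of flow control

In the model of [6, Sect. 3.3], user $\nu$ sends a flow $x^\nu\in[0,x^\nu_{\max}]$ along a fixed path $\mathcal L_\nu$. The load $t_\ell$ of link $\ell$ is the sum of the flows through it and may not exceed its capacity. The objectives are
$$\theta_\nu(x)=\sum_{\ell\in\mathcal L_\nu}P_\ell(t_\ell)-U_\nu(x^\nu),$$
and $\sum_\ell P_\ell-\sum_\nu U_\nu$ is an exact potential. We call the game *quadratic* if the prices $P_\ell$ are convex polynomials of degree at most two, the utilities $U_\nu$ are strictly concave quadratics, and all of them are nondecreasing on their domains. The potential is then strongly convex.

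Two difficulties arise. First, all constraint coefficients are $0$ or $1$, so an increase of one flow never relaxes a constraint directly. We obtain this effect through auxiliary users who withdraw when a price rises. Second, regularization makes them withdraw with a lag, which has to be cancelled exactly.

**Theorem 6.1** For every rational $\tau\ge0$ and every $\delta\in(0,1)$ there is a quadratic flow control game that is $\delta$-universal for $\tau_k\equiv\tau$.

*Proof* It suffices to treat $\tau=0$ and $\tau=1/2$. Any other positive value is obtained from the latter by multiplying all prices and utilities by $2\tau$. Put $\lambda=2\tau\in\{0,1\}$.

We specify only which users share which links. Any such specification is realized by a network: give each link its own endpoints, and join consecutive links of each user by private links. Unless stated otherwise, a link has price zero and a capacity too large to be reached.

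*The users.* Take the basic game with $B$ as in Lemma 4.1. Its players become *main users*, with flows in $[0,B]$. By splitting coefficients, write each constraint in (9) as
$$\sum_{\nu\in I_\ell}x^\nu\le b_\ell+\big(\text{a sum of } m_\ell \text{ terms } Cx^\mu\big),\qquad 0<C\le\tfrac12, \tag{11}$$
with $C$ rational. In each term, $\mu\notin I_\ell$ and $x^\mu$ is a component of $r$ or $u$. Create a link $\ell$, used by the members of $I_\ell$, with capacity $b_\ell+(2+\lambda)Bm_\ell$.

For each term $Cx^\mu$ in (11) create a *module* of users with flows in $[0,B]$.

- The module contains $2+\lambda$ *late relays*, all of which use $\ell$.
- If $\lambda=1$, it also contains an *early relay* and a *compensator*. The compensator uses $\ell$, and shares a further link of capacity $B$ with the early relay.

There are also three control users $F,Q,H$, whose flows we denote by the same letters. Each relay, with flow $y$, shares one link of price $\frac C2t^2$ with $\mu$ alone, and one link of price $\frac12t^2$ with $F$ alone. Its utility is $(2B+F_{\max})y-\frac{1-C}2y^2$. The derivative of its regularized objective is therefore
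$$Cx^\mu+2y-2B+(F-F_{\max})+\lambda(y-y_k). \tag{12}$$

The main users move in the order of the basic game. Each is immediately preceded by the early relays of his modules, and is followed by their late relays and then their compensators. We call this group of moves his *turn*. The sweep ends with $F,Q,H$, in this order.

*The remaining constants.* Call the main users and the compensators *greedy*. We make one user *inhibit* another by giving the two an additional link of price $\frac12t^2$. Let $H$ inhibit every greedy user, let $F$ inhibit $H$, and let $Q$ inhibit $F$ and every greedy user.

Give each greedy user, as well as $H$ and $F$, a utility $K_ix-\frac12x^2$. Choose $K_i\ge x^i_{\max}$ so large that the derivative of his regularized objective is negative whenever his inhibitors have zero flow. He then takes his largest feasible flow. If instead an inhibitor has flow greater than $K_i+x^i_{\max}$, the derivative is positive and he moves to zero.

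The required size of $K_i$ does not depend on the bounds of the inhibitors of $i$. We can thus choose the following integers in succession:

1. a common constant $K$ for the greedy users;
2. $H_{\max}>K+B$, and then $K_H$;
3. $F_{\max}>K_H+H_{\max}$, and then $K_F$;
4. $Q_*>K_F+F_{\max}$, and then $Q_{\max}\ge Q_*/\delta$.

Give $Q$ the utility $Q_{\max}x-\frac12x^2$ and a private link of price $3Q_{\max}t$. This user always moves to zero.

*Simulation.* To a feasible point of the basic game with $r=u=0$ we associate a *prepared point* of the flow game. The main users have the given values, the relays have flow $B$, the compensators have flow $0$, and $(F,Q,H)=(F_{\max},0,0)$. This point is feasible, and from it the control users never move.

For a module attached to a term $Cx^\mu$, let $x^\mu_k$ be the iterates of the basic game, and define
$$\eta_{-1}=\eta_0=0,\qquad(2+\lambda)\eta_{k+1}=Cx^\mu_{k+1}+\lambda\eta_k. \tag{13}$$
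Since $x_0^\mu=0$, the recursion also holds for $k=-1$. As $x^\mu_k$ is nondecreasing and at most $B$, the sequence $\eta_k$ is nondecreasing and lies in $[0,B/2]$.

We claim that after the turn of $\mu$ in sweep $k$:

- the flow of $\mu$ is $x^\mu_{k+1}$;
- each of his late relays has flow $B-\eta_{k+1}$;
- each of his early relays has flow $B-\eta_k$, and the corresponding compensator has flow $\eta_k$.

If the claim holds, the load that a module places on its link $\ell$ is, by (13),
$$(2+\lambda)(B-\eta_{k+1})+\lambda\eta_k=(2+\lambda)B-Cx^\mu_{k+1}. \tag{14}$$
Between turns, and at the prepared point, the capacity constraint of $\ell$ is then exactly (11).

We prove the claim by induction over the turns. An early relay sees the flow $x^\mu_k$, so by (12) and (13) its unconstrained minimizer is $B-\eta_k$. This lies between zero and its current flow and is therefore feasible.

Next, $\mu$ takes his largest feasible flow. The links that restrict him correspond to the constraints (11) with $\mu\in I_\ell$, and no early relay uses them. By the induction hypothesis he makes the move (8) of the basic game. The late relays now see $x^\mu_{k+1}$ and move down to $B-\eta_{k+1}$, which is again feasible.

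Finally, a compensator is limited to $\eta_k$ by the link he shares with his early relay. The link $\ell$ permits this value. Indeed, $\mu$ does not use $\ell$, and by (14) no module of $\mu$ places more load on $\ell$ than it did before the turn, even after its compensator has moved. The claim follows.

All flows are monotone along the run, so it converges. Each move in the flow game is the projection of an affine function onto an interval whose endpoints are Lipschitz functions of the other flows. The sweep map is therefore Lipschitz, and (2) applies. By Lemma 4.1, for admissible $p$ the run from the prepared point of $x(p)$ reproduces the orbit of $z(p)$. The run from the prepared point of the origin reproduces the orbit of $e_g$.

*Volume.* Start at any feasible point with $Q>Q_*$. In the first sweep all greedy users and $F$ move to zero. Then $Q$ moves to zero and $H$ moves to $H_{\max}$.

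In the second sweep $H$ keeps the greedy users at zero. Since $F=0$, expression (12) is at most $B-F_{\max}<0$. Every relay thus moves to $B$, which the capacities permit. Then $F$ moves to $F_{\max}$, $Q$ stays at zero, and $H$ moves to zero. Hence $x_2$ is exactly the prepared point of the origin, and the run reproduces the orbit of $e_g$ with delay $2$.

No capacity restricts $Q$, so $X$ is the product of $[0,Q_{\max}]$ and a polytope. The latter is full-dimensional because all capacities are positive. The interior points with $Q>Q_*$ fill a fraction $1-Q_*/Q_{\max}\ge1-\delta$ of $X$. Proposition 3.3 completes the proof. ∎

**Remark 6.1** If the capacity constraints are deleted, the game of Theorem 6.1 has a unique equilibrium, namely the rational minimizer of its potential. The shared constraints are therefore essential. Unlike the games of Sects. 4 and 5, this game is tuned to a single value of $\tau$. We do not know whether one quadratic flow control game is universal for a whole interval of parameters, and we have not tried to minimize the number of users.
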